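\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Bta}{\mathrm{Beta}}
\newcommand{\psep}{\pi^{\mathrm{sep}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{The Price of Ignoring Dependence\\ in the Information Filtering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian information filtering for a user whose interests in different categories of items are dependent. For independent beta priors, Zhao and Frazier showed that it is optimal to run a separate threshold rule in each category. We remove both the independence and the beta form of the prior. Under a local smoothness condition and an integrability condition, their policy loses only a bounded amount of total reward, however long the user's expected lifetime. We find the exact limit of this loss as the lifetime grows: it is a weighted relative entropy. We then show that a policy which shares feedback across categories just once, and afterward runs separate threshold rules, has a total loss that tends to zero. Its thresholds keep the structural properties known in the independent case. The results apply to latent class, Gaussian copula and logit-normal priors.
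\end{abstract}

\section{Introduction}
We consider a system that receives a stream of items and decides which of them to show to a user. Each item belongs to one of $k$ categories, and the system learns the user's interest in a category only from the items that it forwards. It must therefore weigh the cost of forwarding a doubtful item against the value of the feedback.

\citet{ZF} solved this problem when the relevance probabilities $\theta_1,\dots,\theta_k$ of the categories have independent beta priors. Their Theorems 1--3 show that the problem decomposes by category, that an item should be forwarded when its category's posterior mean reaches a threshold, and that this threshold rises to the forwarding cost $c$ as feedback accumulates. They also report that their arXiv.org data violate independence, and leave more general models to future work. With dependence, feedback in one category changes the posterior in all the others, and the dynamic program has a state space that is exponential in $k$.

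In this paper, we extend their solution to dependent priors, and determine the error in doing so. Let $v^*$ be the optimal expected total reward under the true prior, and let $v(\psep)$ be the reward earned under that prior by the Zhao--Frazier policy. Both grow linearly with the expected lifetime. We prove three results about their difference.

First, when the true prior has a log-Lipschitz density with respect to the product of betas, Theorem~\ref{t:uniform} bounds $v^*-v(\psep)$ by an explicit constant that does not depend on the expected lifetime or on the arrival rates. The constant is zero in the independent beta case. Second, under a condition that is only local, Theorem~\ref{t:limit} gives the exact limit of $v^*-v(\psep)$ as the lifetime grows. When the true prior has the fitted beta marginals $F_x$, this limit is
\begin{equation}\label{eq:intro}
\sum_{x=1}^k\int_0^c (c-t)\,\frac{\mathrm{KL}(P_{x,t}\,\|\,P_{x,c})}{I(t,c)}\,F_x(dt),
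\end{equation}
where $P_{x,t}$ is the conditional law of the other relevance probabilities given $\theta_x=t$, and $I$ is the Bernoulli relative entropy. Third, Theorem~\ref{t:pool} shows that this entire amount can be recovered without leaving the class of threshold rules. It is enough to pool feedback once and then solve $k$ single-category problems.

The closest work on dependent preferences is \citet{CF}, which studies filtering with a Gaussian linear model. That paper bounds the optimal value from above by revealing all coordinates of the preference vector but one, an information relaxation in the sense of \citet{BSS}, and compares heuristics with the bound numerically. We use the same relaxation, and our proofs show that in the present model its slack tends to zero. For multi-armed bandits with correlated priors, \citet{SRL} give regret bounds for upper credible limit policies, and \citet{EFG} examine numerically the effect of ignoring correlation. For a single arm, monotonicity in the amount of prior information is due to \citet{GW}, and \citet{Yu} extended it beyond conjugate priors.

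Two other lines of work bear on sensitivity to the prior. \citet{Lai} and \citet{CL} show that the optimal Bayes regret of a bandit with effective horizon $H$ has order $\log^2H$, and that simple rules attain its leading term for broad classes of priors. Such results compare policies up to $o(\log^2H)$, while ours compare them up to $o(1)$. \citet{Sim} bound the effect of a misspecified prior on sampling-based policies by a multiple of $H^2$ times the total variation distance between the priors.

Our analysis also draws on sequential testing. \citet{Lorden} used one-sided probability ratio tests to obtain optimality within $o(1)$ observations for finitely many parameter values. \citet{Pollak} and \citet{FT} studied mixture tests, where the mixing weights enter the expected sample size through their logarithms. This is the mechanism behind the relative entropy in \eqref{eq:intro}. In those results the alternatives are separated from the null. Here the prior has mass arbitrarily close to $c$, and controlling that region uniformly in the horizon is the main difficulty. We do so by simulating a change of prior with a few extra observations, in the spirit of a Bernoulli factory \citep{KO}, and combining this with a lattice comparison of the kind used by \citet{Topkis}.

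Section~\ref{sec:model} states the model. Section~\ref{sec:solution} presents the results, and Section~\ref{sec:examples} applies them to three families of priors. Appendix A collects single-category estimates, and Appendix B contains the proofs.

\section{Mathematical Model}\label{sec:model}
Apart from the prior, the model is that of \citet{ZF}. The categories $X_1,X_2,\dots$ of the arriving items are i.i.d., and equal $x$ with probability $p_x>0$. The user sees the stream for $N$ items, where $N\ge n$ has probability $\gamma^n$ and $\gamma\in(0,1)$. The lifetime $N$, the categories, and the vector $\theta\in(0,1)^k$ are independent. Given these, the relevance indicators $Y_n$ are independent Bernoulli variables with means $\theta_{X_n}$. A policy $\pi$ chooses $U_n\in\{0,1\}$ from $X_n$ and the past, and observes $Y_n$ only if $U_n=1$. For a forwarding cost $c\in(0,1)$, we write
\[
v(\pi)=E^\pi\Big[\sum_{n=1}^NU_n(Y_n-c)\Big],\qquad v^*=\sup_\pi v(\pi).
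\]

These expectations are taken under the \emph{true prior} $P$ on $\theta$. We also fix a \emph{working prior} $P^0=F_1\otimes\dots\otimes F_k$, where $F_x=\Bta(\alpha_{0x},\beta_{0x})$, and write $E^0$ for its expectation. Let $\psep$ be the policy of \citet[Theorems 1 and 2]{ZF} for $P^0$. It keeps a $\Bta(\alpha,\beta)$ posterior for each category, and forwards when $\alpha/(\alpha+\beta)$ is at least a threshold $\mu^*(\alpha+\beta)$. We use only that its rule in each category is stationary, and optimal under $P^0$ from every state.

We suppose that $P$ has a density $\rho$ with respect to $P^0$. Let $\theta_{-x}$ denote the coordinates other than $\theta_x$, and let $\rho(t,\theta_{-x})$ be the value of $\rho$ when coordinate $x$ is set to $t$. We abbreviate $\rho^x=\rho(c,\theta_{-x})$.

\begin{assumption}\label{a:local}
There is a $\delta\in(0,\min\{c,1-c\})$ such that, for each $x$, we have $\rho^x>0$ and
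\begin{equation}\label{eq:lip}
\big|\log(\rho(\theta)/\rho^x)\big|\le\Lambda_x\,|\theta_x-c|
\end{equation}
whenever $|\theta_x-c|\le\delta$, where $\Lambda_x\ge0$ is a function of $\theta_{-x}$ with $E^0[\rho^xe^{5\Lambda_x}]<\infty$.
\end{assumption}

Where no coordinate is near $c$, the density may be discontinuous, unbounded or zero. The assumption does not require the dependence to be weak.

\section{Solution Method and Structural Results}\label{sec:solution}
Section~\ref{sec:reduction} bounds the loss of $\psep$ above and below by sums of single-category losses. Section~\ref{sec:uniform} bounds these losses for every $\gamma$, and Section~\ref{sec:limit} finds their limit. Section~\ref{sec:pool} treats the policy that removes the loss.

\subsection{Reduction to single-category subproblems}\label{sec:reduction}
Fix a category $x$. When discussing a single category, we write $F$ for $F_x$ and $\theta$ for $\theta_x$. At least $j$ items of this category arrive during the user's lifetime with probability $\gamma_x^j$, where $\gamma_x=p_x\gamma/(p_x\gamma+1-\gamma)$ \citep[Remark 1]{ZF}. We put $H=1/(1-\gamma_x)$, so that $H\to\infty$ as $\gamma\to1$.

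A \emph{state} is a posterior $G=\Bta(\alpha_{0x}+s,\beta_{0x}+n-s)$ reached from $F$ by $s$ successes in $n$ observations. Under $E_G$, the parameter $\theta$ has law $G$ and the observations are conditionally i.i.d.\ Bernoulli$(\theta)$. We write $G_j$ for the state after $j$ further observations, and $P_t,E_t$ for probability and expectation given $\theta=t$.

A \emph{weight} is a function $L\ge0$ on $(0,1)$ with $E_FL<\infty$. It represents a change of prior. For a stopping time $\tau\in\{0,1,\dots,\infty\}$, which is the number of items forwarded, define
\[
w_\tau=\sum_{j=0}^{\tau-1}\gamma_x^j,\qquad J_G(L,\tau)=E_G[L(\theta)(\theta-c)w_\tau],\qquad V_G(L)=\sup_\tau J_G(L,\tau).
\]
Up to the factor $E_GL$, this is a discounted stopping problem with bounded rewards and prior proportional to $LG$. The supremum is therefore attained by $\tau^L=\inf\{j:V_{G_j}(L)=0\}$. Let $\tau^*$ be the stopping rule used by $\psep$, which is optimal for $L\equiv1$. Its loss under the weight $L$ is
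\[
D_G(L)=V_G(L)-J_G(L,\tau^*).
\]
As a supremum of linear functionals, $D_G$ is positively homogeneous and subadditive, and it is nonnegative. Both $\tau^L$ and $\tau^*$ are stationary, so for every stopping time $\sigma\le\tau^L\wedge\tau^*$,
\begin{equation}\label{eq:restart}
D_G(L)=E_G\big[\gamma_x^\sigma D_{G_\sigma}(L);\ \sigma<\infty\big].
\end{equation}

We now define the \emph{pooling policy} $\pi_T$. It forwards the first $T$ items, obtaining a history $\cH_T$, and computes the marginal posterior of each $\theta_x$ under the true prior. From then on it treats the categories separately, and uses the optimal single-category rule for each marginal. To be explicit, let $F_{T1}\otimes\dots\otimes F_{Tk}$ be the posterior under $P^0$, and put
\[
\rho_{Tx}(t)=\int\rho(t,\theta_{-x})\prod_{y\ne x}F_{Ty}(d\theta_y).
\]
The true marginal is proportional to $\rho_{Tx}F_{Tx}$, so $\pi_T$ runs $\tau^L$ with $L=\rho_{Tx}$ from the state $F_{Tx}$.

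\begin{lemma}\label{l:reduction}
We have
\begin{equation}\label{eq:upper}
v^*-v(\psep)\le\sum_{x=1}^k\gamma_xE^0\big[D_{F_x}(\rho(\cdot,\theta_{-x}))\big].
\end{equation}
If $\psep$ is certain to forward the first $T$ items, then
\begin{equation}\label{eq:lower}
v(\pi_T)-v(\psep)=\gamma^T\sum_{x=1}^k\gamma_xE^0\big[D_{F_{Tx}}(\rho_{Tx})\big].
\end{equation}
\end{lemma}

\subsection{A bound for every discount factor}\label{sec:uniform}
Our first bound rests on a simple observation. A free observation is worth at most $E_G(c-\theta)^+$, whatever the horizon, because one can buy it by forwarding an item. The weights $e^{\pm\Lambda(t-c)}$ are proportional to the likelihoods of events determined by a Poisson number of observations, so ignoring them is cheap. A comparison argument then covers all weights between these two.

\begin{lemma}\label{l:lipschitz}
If $|\log L(t)|\le\Lambda|t-c|$ for all $t$, then for every state $G$ and every $\gamma_x$,
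\[
D_G(L)\le\Lambda\big(e^{c\Lambda}+e^{(1-c)\Lambda}\big)E_G(c-\theta)^+ .
\]
\end{lemma}

Applying this lemma to $L=\rho(\cdot,\theta_{-x})/\rho^x$ in \eqref{eq:upper}, and using homogeneity, proves our first theorem.

\begin{theorem}\label{t:uniform}
Suppose that $\rho^x>0$ and that \eqref{eq:lip} holds for all $\theta$ and $x$. Then, for all $\gamma$ and all $p_1,\dots,p_k$,
\[
0\le v^*-v(\psep)\le\sum_{x=1}^kE^0\Big[\rho^x\Lambda_x\big(e^{c\Lambda_x}+e^{(1-c)\Lambda_x}\big)\Big]\,E^0(c-\theta_x)^+ .
\]
\end{theorem}

The case $\rho\equiv1$, $\Lambda_x=0$ is the optimality statement of \citet{ZF}.

\subsection{The exact limit of the loss}\label{sec:limit}
To work under Assumption~\ref{a:local}, we need a version of Lemma~\ref{l:lipschitz} that asks for smoothness only near $c$.

\begin{lemma}\label{l:domination}
Fix $\delta\in(0,\min\{c,1-c\})$. There are constants $C$ and $H_0$, depending only on $F$, $c$ and $\delta$, with the following property. If $H\ge H_0$ and the weight $L$ satisfies $|\log L(t)|\le\Lambda|t-c|$ for $|t-c|\le\delta$, then for every state $G$,
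\[
D_G(L)\le C\Big(e^{5\Lambda}+E_FL+E_G[L\log^+L;\ \theta<c]\Big).
\]
\end{lemma}

To state the limit, let $I(t,u)=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}$, and define
\[
K(t)=\begin{cases}(c-t)/I(t,c)&\text{if }t<c,\\0&\text{otherwise,}\end{cases}
\qquad\quad \Psi(u,u')=u\log\frac u{u'}-u+u'\ \ge0,
\]
with $0\log0=0$. We call a weight \emph{regular} if it is continuous at $c$ and $L(c)>0$.

\begin{proposition}\label{p:single}
For every beta distribution $F$ and every regular weight $L$,
\[
\liminf_{H\to\infty}D_F(L)\ge E_F\big[K(\theta)\,\Psi(L(\theta),L(c))\big].
\]
If also $L(t)-L(c)=O(|t-c|)$ as $t\to c$, then $D_F(L)$ converges to the right-hand side.
\end{proposition}

The following heuristic explains the formula. Take $L(c)=1$ and $t<c$. When $\theta=t$, each unit of log-likelihood against the value $c$ takes $1/I(t,c)$ items to collect, and so costs $K(t)$. A rule that stops after $u$ units has a weighted loss of about $L(t)K(t)u+be^{-u}$, where the second term accounts for abandoning a good category. The rule $\tau^*$ picks the $u$ that is best for $L(t)=1$, which exceeds the minimum loss by $K(t)\Psi(L(t),1)$. The coefficient $b$ cancels, and for this reason the proof needs no formula for the threshold $\mu^*$.

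We can now state the main theorem.

\begin{theorem}\label{t:limit}
Under Assumption~\ref{a:local},
\[
\lim_{\gamma\to1}\big[v^*-v(\psep)\big]=\cC:=\sum_{x=1}^kE^0\big[K(\theta_x)\,\Psi(\rho,\rho^x)\big]\in[0,\infty].
\]
Moreover, $\cC<\infty$ if and only if $E^0[\rho\log^+(\rho/\rho^x);\ \theta_x<c]<\infty$ for every $x$. This condition is therefore necessary and sufficient for $v^*-v(\psep)$ to be bounded over $\gamma\in(0,1)$.
\end{theorem}

The limit does not depend on the arrival rates $p_x$. It is zero exactly when, for each $x$, we have $\rho=\rho^x$ almost everywhere on $\{\theta_x<c\}$. Thus $\psep$ has vanishing loss even under some priors with strongly dependent categories.

\begin{remark}
Suppose that $P$ has marginals $F_1,\dots,F_k$. Then $\rho(t,\cdot)$ is the density of $P_{x,t}$ for almost every $t$. Under Assumption~\ref{a:local}, dominated convergence shows that $\rho^x$ is also a probability density, and we take it to define $P_{x,c}$. Integrating out $\theta_{-x}$ turns $\cC$ into \eqref{eq:intro}. The ratio in that formula measures the evidence in the other categories as a number of observations, and each observation saved is worth $c-t$.
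\end{remark}

\subsection{Structural results for the pooling policy}\label{sec:pool}
The last theorem shows that decomposition, the threshold form, and the three properties of the threshold in \citet[Theorem 3]{ZF} all carry over to dependent priors, at a vanishing cost in total reward.

\begin{theorem}\label{t:pool}
Suppose that Assumption~\ref{a:local} holds.
\begin{enumerate}
\item If $\cC<\infty$, and $T=T(\gamma)$ satisfies $T\to\infty$ and $T=o(\log\frac1{1-\gamma})$, then
\[
\lim_{\gamma\to1}\big[v^*-v(\pi_T)\big]=0 .
\]
\item Fix $\gamma$, $T$, the history $\cH_T$ and a category $x$. There are thresholds $\hat\mu(0),\hat\mu(1),\dots$ such that, after $n$ further observations from category $x$, the policy $\pi_T$ forwards if and only if the mean of $\theta_x$ given $\cH_T$ and those observations is at least $\hat\mu(n)$. They satisfy
\[
\hat\mu(n)\le c,\qquad\hat\mu(n)\le\hat\mu(n+1),\qquad\lim_{n\to\infty}\hat\mu(n)=c .
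\]
\end{enumerate}
\end{theorem}

Once its $k$ marginals have been computed, $\pi_T$ requires $k$ dynamic programs with two state variables each, in place of one with $2k$ state variables.

\section{Examples}\label{sec:examples}
\paragraph{Latent classes.} Let $P$ be a finite mixture of products of beta distributions, and let $P^0$ be any working prior. Then $\rho/\rho^x$ is a weighted average of finitely many functions $(\theta_x/c)^a((1-\theta_x)/(1-c))^b$ with real $a,b$. Hence Assumption~\ref{a:local} holds with constant $\Lambda_x$. On $\{\theta_x<c\}$ we have $\log^+(\rho/\rho^x)=O(1+|\log\theta_x|)$, which is $P$-integrable, so $\cC<\infty$.

\paragraph{Gaussian copulas.} Let $\xi_x(t)$ be the standard normal quantile of $F_x((0,t])$. Suppose that under $P$ the vector $\xi=(\xi_x(\theta_x))_x$ is $N(0,\Sigma)$, for a nonsingular correlation matrix $\Sigma$. Then $\log\rho$ is quadratic in $\xi$, so we may take $\Lambda_x$ to be a multiple of $1+|\xi_{-x}|$. Under $\rho^xP^0$ the vector $\xi_{-x}$ is Gaussian, so Assumption~\ref{a:local} holds. Evaluating the Gaussian relative entropy in \eqref{eq:intro} gives
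\[
\cC=\frac12\sum_{x=1}^k\big((\Sigma^{-1})_{xx}-1\big)\int_0^cK(t)\big(\xi_x(t)-\xi_x(c)\big)^2F_x(dt)<\infty .
\]
If all correlations equal $\zeta\in[0,1)$, then $(\Sigma^{-1})_{xx}-1\le\zeta/(1-\zeta)$. The limiting loss in a given category then stays bounded however many other categories there are.

\paragraph{Logit-normal priors.} If the vector $\xi$ of logits of $\theta$ is nondegenerate Gaussian, the same argument verifies Assumption~\ref{a:local} for any working prior. Since $\log^+(\rho/\rho^x)=O(1+|\xi|^2)$, we again have $\cC<\infty$.

\section{Conclusion}
We have determined what is lost by filtering dependent categories as though they had independent beta priors. For standard models of dependence the loss is bounded uniformly in the expected lifetime, and converges to an explicit relative entropy. One round of pooling removes it and preserves the threshold structure. Our limits are for fixed $k$, and we give no rate of convergence. We have also kept the assumption that the lifetime is independent of $\theta$, which is the other assumption that \citet{ZF} found to be violated in their data.

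\section*{Appendix A. Estimates for the single-category subproblem}
Below, $C$ and $a$ are positive constants that may change from line to line. They never depend on $H$ or on the state. We assume $H\ge3$, and write $S_j$ for the number of successes in the next $j$ observations.

\paragraph{Regret.} Let $B_G(L)=H\,E_G[L(\theta)(\theta-c)^+]$ be the value when $\theta$ is known. Since $w_\tau=H(1-\gamma_x^\tau)$, the regret of $\tau$ is
\begin{equation}\label{eq:regret}
R_G(L,\tau):=B_G(L)-J_G(L,\tau)=E_G[L(\theta)(c-\theta)^+w_\tau]+H\,E_G[L(\theta)(\theta-c)^+\gamma_x^\tau].
\end{equation}
Put $R_G(L)=\inf_\tau R_G(L,\tau)$, and omit $L$ when $L\equiv1$. Stopping at $G$ is optimal exactly when $R_G(L)=B_G(L)$.

\paragraph{Posterior densities.} For a state with $s$ successes in $n$ observations, let $q=s/n$ (with $q=c$ if $n=0$), and let $g=dG/dF$. Then $g(t)=g(q)e^{-nI(q,t)}$, and $g(q)=\max g\ge1$. For regular $L$, restricting $B_G(L)$ to a short interval to the right of $c$ and using $E_GL\le g(q)E_FL$ gives
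\begin{equation}\label{eq:Blower}
B_G(L)\ge He^{-C(n+1)}E_GL,
\end{equation}
with $C$ depending on $L$. Since $|(\log g)'(t)|\ge4n|t-q|$, we have
\begin{equation}\label{eq:ratio}
g(t_2)\le e^{-2n(t_2-t_1)^2}g(t_1)\qquad\text{if $t_1$ lies between $q$ and $t_2$.}
\end{equation}
Integrating this over an interval of length $\eta/2$ adjacent to $q$ gives, for each $\eta>0$,
\begin{equation}\label{eq:tail}
g(t)\le C_\eta e^{-n\eta^2/2}\qquad\text{if }|t-q|\ge\eta .
\end{equation}

\paragraph{A conservative stopping rule.} Let $\bar\tau=\inf\{j\ge1:S_j\le cj-\sqrt{j\log H}\}$. For $t\ge c$, Hoeffding's inequality gives $P_t(\bar\tau=j)\le H^{-2}$, so $E_t\gamma_x^{\bar\tau}\le1/H$. For $t<c$ and $j\ge4\log H/(c-t)^2$, it gives $P_t(\bar\tau>j)\le e^{-j(c-t)^2/2}$, so $E_t\bar\tau\le7\log H/(c-t)^2$. Thus, for $t<c$,
\[
(c-t)E_tw_{\bar\tau}\le\chi(t):=\min\Big\{H(c-t),\ \frac{7\log H}{c-t}\Big\}\le\sqrt{7H\log H}.
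\]
Setting $\chi=0$ on $[c,1)$, we obtain
\begin{equation}\label{eq:safe}
R_G(L)\le B_G(L)/H+E_G[L\chi].
\end{equation}
If $L$ is regular, then $LF$ has a bounded density near $c$, so $E_F[L\chi]\le C\log^2H$. By \eqref{eq:Blower} with $L\equiv1$, we have $\log H\le\log(1+B_G)+C(n+1)$. Combining these with \eqref{eq:tail} gives, with constants depending on $L$ and $\eta$,
\begin{equation}\label{eq:far}
E_G\big[L\chi;\ |\theta-q|\ge\eta\big]\le Ce^{-an}\big(1+\log(1+B_G)\big)^2 .
\end{equation}

\begin{lemma}\label{l:late}
For each regular $L$ there is an $a>0$ such that, for large $H$, stopping is not optimal at any state with $n\le a\log H$.
\end{lemma}

\paragraph{A limiting test.} Fix $t\in(0,c)$. Let $Z_j$ be the log-likelihood ratio of $P_t$ to $P_c$ after $j$ observations, and let $\nu_u=\inf\{j\ge0:Z_j\ge u\}$. Then $E_t\nu_u<\infty$ and $P_c(\nu_u<\infty)\le e^{-u}$. For $\ell,b\ge0$, and with $0\cdot\infty=0$, define
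\[
r(\ell,b)=\inf_\tau\big\{\ell(c-t)E_t\tau+bP_c(\tau<\infty)\big\}.
\]
The next lemma is classical; see \citet{Lorden} and \citet[Section 2.1]{FT}. The lemma after it connects this test to the filtering problem.

\begin{lemma}\label{l:test}
The infimum defining $r$ may be restricted to the times $\nu_u$. For all but countably many $t$, there is a constant $\kappa(t)$ such that, for each $\ell\ge0$,
\[
r(\ell,b)=\ell\big(K(t)\log b+\kappa(t)\big)-K(t)\,\ell\log\ell+o(1)\qquad\text{as }b\to\infty .
\]
\end{lemma}

\begin{lemma}\label{l:local}
Let $L$ be regular with $L(c)=1$. Consider a sequence of pairs $(H,G)$ along which $H\to\infty$, $n\to\infty$, $q\to t\in(0,c)$ and $E_GL\to\ell<\infty$.
\begin{enumerate}
\item The measure $HL(\theta)(\theta-c)^+G(d\theta)/B_G$ converges weakly to the unit mass at $c$. In particular, $B_G(L)/B_G\to1$.
\item For each fixed $u$, we have $R_G(L)\le\ell(c-t)E_t\nu_u+B_GP_c(\nu_u<\infty)+o(1+B_G)$.
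\item If $B_G$ stays bounded, then $R_G(L)=r(\ell,B_G)+o(1)$.
\end{enumerate}
\end{lemma}

\section*{Appendix B. Mathematical Proofs}
The proofs of Lemmas~\ref{l:late}--\ref{l:local} come last. They use none of the results of Section~\ref{sec:solution}.

\subsection*{Proof of Lemma~\ref{l:reduction}}
Consider maximizing the reward from category $x$ alone, when $\theta_x$ has a prior $Q$ with mean $\mu(Q)$, using the arrivals, the feedback from $x$, and independent randomization. Let $Q_1$ be the posterior after one observation. The optimal value is the unique bounded solution of
\[
\mathcal V(Q)=\gamma(1-p_x)\mathcal V(Q)+\gamma p_x\max\{\mathcal V(Q),\ \mu(Q)-c+E\mathcal V(Q_1)\}.
\]
This is equivalent to $\mathcal V(Q)=\gamma_x\max\{0,\ \mu(Q)-c+E\mathcal V(Q_1)\}$. Hence, for $Q=LG/E_GL$, the optimal value is $\gamma_xV_G(L)/E_GL$. A stopping rule $\tau$ earns $\gamma_xJ_G(L,\tau)/E_GL$.

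Now take any policy and condition on $\theta_{-x}$. The feedback from the other categories is then independent randomization, and $\theta_x$ has a law proportional to $LF_x$, where $L=\rho(\cdot,\theta_{-x})$. So the policy's conditional reward from category $x$ exceeds that of $\psep$ by at most $\gamma_xD_{F_x}(L)/E_{F_x}L$. The denominator is the density of $\theta_{-x}$ under $P$ relative to $P^0$. Integrating and summing over $x$ gives \eqref{eq:upper}.

For \eqref{eq:lower}, the two policies agree on the first $T$ items. The event $N\ge T$ has probability $\gamma^T$, and given this event $N-T$ has the law of $N$. Given also $\cH_T$, their remaining rewards from category $x$ differ by $\gamma_xD_{F_{Tx}}(\rho_{Tx})/E_{F_{Tx}}\rho_{Tx}$. The denominator is now the likelihood ratio of $\cH_T$ under $P$ relative to $P^0$, and the claim follows.

\subsection*{Proof of Lemma~\ref{l:lipschitz}}
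Put $L^\pm(t)=e^{\pm\Lambda(t-c)}$, so that $(t-c)L^-(t)\le(t-c)L(t)\le(t-c)L^+(t)$ for all $t$. For any $\tau$,
\[
w_\tau-w_{\tau^*}=(w_{\tau\vee\tau^*}-w_{\tau^*})+(w_{\tau\wedge\tau^*}-w_{\tau^*}).
\]
The first difference is nonnegative and the second is nonpositive. Multiply by $(\theta-c)L(\theta)$, and replace $L$ by $L^+$ in the first term and by $L^-$ in the second. Neither replacement decreases the term, so taking expectations and then the supremum over $\tau$ gives
\[
D_G(L)\le D_G(L^+)+D_G(L^-).
\]

Let $\Pi$ be an independent Poisson variable with mean $\Lambda$, and let $A$ be the event that the first $\Pi$ observations are all successes. Then $P_t(A)=e^{-\Lambda(1-t)}=e^{-(1-c)\Lambda}L^+(t)$. Fix any rule $\tau$. Define $\tau'$ by applying to the observations after the first $\Pi$ the rule $\tau$ if $A$ occurs, and otherwise the rule $\tau^*$ started afresh from $G$. Given $\theta$, these observations are independent of $A$, so
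\[
E_G[(\theta-c)w_{\tau'}]=J_G(1,\tau^*)+e^{-(1-c)\Lambda}\big(J_G(L^+,\tau)-J_G(L^+,\tau^*)\big).
\]
Now $\Pi+\tau'$ is a randomized stopping time, and $0\le w_{\Pi+\tau'}-w_{\tau'}\le\Pi$. By the optimality of $\tau^*$,
\[
J_G(1,\tau^*)\ge E_G[(\theta-c)w_{\Pi+\tau'}]\ge E_G[(\theta-c)w_{\tau'}]-\Lambda E_G(c-\theta)^+ .
\]
The last two displays give $D_G(L^+)\le\Lambda e^{(1-c)\Lambda}E_G(c-\theta)^+$. The event that the first $\Pi$ observations are all failures has probability $e^{-c\Lambda}L^-(t)$, and the same argument gives $D_G(L^-)\le\Lambda e^{c\Lambda}E_G(c-\theta)^+$.

\subsection*{Proof of Lemma~\ref{l:domination}}
In this proof we apply \eqref{eq:safe} and \eqref{eq:far} only to the weight $1$, so no constant depends on $L$. Let $A=8/\delta^2$, and choose $\eta\in(0,\delta/2]$ so that $A\,I(t,u)\le1/10$ for $t,u\in[c-\eta,c+\eta]$. Call a state \emph{central} if $|q-c|<\eta$ and $n>A\log H$.

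Apply \eqref{eq:restart} at the first time that the state is central or one of $\tau^L,\tau^*$ stops. Since $E_{G_j}[L\log^+L;\ \theta<c]$ is a nonnegative martingale, it suffices to prove the bound when $G$ is central or one of the two rules stops at $G$.

\paragraph{Part 1: central states.}
By \eqref{eq:tail}, we have $g(t)\le Ce^{-n\delta^2/8}\le C/H$ for $|t-c|>\delta$. Let $\tilde L$ equal $L$ on $[c-\delta,c+\delta]$ and $1$ elsewhere. For every $\tau$,
\[
|J_G(L,\tau)-J_G(\tilde L,\tau)|\le H\,E_G|L-\tilde L|\le C(1+E_FL).
\]
Lemma~\ref{l:lipschitz} applies to $\tilde L$, so $D_G(L)\le2\Lambda e^\Lambda+C(1+E_FL)$, as required.

\paragraph{Part 2: an estimate at the other states.}
Let $G$ be non-central, and write $B=B_G$ and $R=R_G$. With $\lambda=\delta^2/16$, define
\[
\omega=G(\theta<c),\qquad\tilde B=H\,E_G[(\theta-c)^+;\ \theta\le c+\delta],\qquad W=E_G[e^{\lambda\tau^*};\ \theta<c-\delta].
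\]
We will show that
\begin{equation}\label{eq:key}
R+W\le C(1+\tilde B^{2/3}).
\end{equation}

If $\tau^*$ forwards at a state $G'$, then $0\le E_{G'}(\theta-c)+\gamma_xB_{G'}=B_{G'}-E_{G'}(c-\theta)^+$, because the continuation value is at most the value with $\theta$ known. Hence $G'(\theta<c-\delta)\le B_{G'}/\delta$. Let $\mathcal E_j=\{S_j\ge(c-\delta/2)j\}$. Conditioning on the first $j$ observations and then using Hoeffding's inequality,
\begin{align*}
P_G(\tau^*>j,\ \theta<c-\delta)&\le P_G(\mathcal E_j,\ \theta<c-\delta)+\delta^{-1}E_G[B_{G_j};\ \mathcal E_j^c]\\
&=P_G(\mathcal E_j,\ \theta<c-\delta)+\delta^{-1}H\,E_G[(\theta-c)^+;\ \mathcal E_j^c]\\
&\le e^{-j\delta^2/2}(\omega+B/\delta).
\end{align*}
This probability is also at most $\omega$, so it is at most $\omega^{3/4}(\omega+B/\delta)^{1/4}e^{-2\lambda j}$. Multiplying by $e^{\lambda j}$ and summing gives
\begin{equation}\label{eq:W}
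W\le C\omega^{3/4}(\omega+B)^{1/4}.
\end{equation}

\emph{Case 1: $q>c-\eta$.} If $q\ge c+\eta$, then $g$ is increasing on $(0,c+\eta]$, so $g\ge g(c)\ge\omega$ on $[c,c+\eta]$. Otherwise $n\le A\log H$, and $g(t)\ge e^{-nI(q,t)}\ge H^{-1/10}$ on that interval. Either way, $\tilde B\ge a\omega H^{9/10}$. By \eqref{eq:safe} and \eqref{eq:W},
\[
R\le B/H+C\omega H^{3/5},\qquad W\le C\omega^{3/4}H^{1/4}.
\]
Since $B\le H$ and $\omega\le1$, these imply \eqref{eq:key}. They also give $R\le B(H^{-1}+CH^{-3/10})<B$ for large $H$, so $\tau^*$ does not stop in this case.

\emph{Case 2: $q\le c-\eta$.} Now $g$ is decreasing on $[c,1)$, so
\begin{equation}\label{eq:high}
Hg(t)\le Hg(c+\delta)\le C\tilde B\qquad\text{for }t>c+\delta .
\end{equation}
In particular $B\le C\tilde B$, and \eqref{eq:W} gives the required bound on $W$. To bound $R$, let $y=\log(1+B)$, and let $\tau'$ be the first $j$ for which $2\eta\big((c-\eta/4)j-S_j\big)\ge y$. For $t\ge c$, the exponential of the left-hand side is a $P_t$-supermartingale by Hoeffding's lemma, so $P_t(\tau'<\infty)\le e^{-y}$. For $t\le c-\eta/2$, Wald's identity gives $E_t\tau'\le C(1+y)$. The remaining $t\in(c-\eta/2,c)$ satisfy $|t-q|\ge\eta/2$, so \eqref{eq:far} applies to them. Using the rule $\tau'\wedge\bar\tau$ in \eqref{eq:regret},
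\[
R\le B(e^{-y}+1/H)+C(1+y)+C(1+y)^2\le C(1+y)^2 .
\]
This proves \eqref{eq:key}.

\paragraph{Part 3: non-central states at which a rule stops.}
If $\tau^*$ stops, then we are in Case 2 and $\tilde B\le B=R$. By \eqref{eq:key}, $\tilde B\le C$. By \eqref{eq:high},
\[
D_G(L)=V_G(L)\le B_G(L)\le e^\Lambda\tilde B+C\tilde B\,E_FL\le C(e^\Lambda+E_FL).
\]

If $\tau^L$ stops, then $D_G(L)=-J_G(L,\tau^*)$. Both terms of \eqref{eq:regret} are nonnegative, so
\[
E_G[(c-\theta)^+w_{\tau^*}]\le R,\qquad E_G[(\theta-c)^+w_{\tau^*};\ \theta\le c+\delta]\ge\tilde B-R .
\]
On $[c-\delta,c+\delta]$ we use $e^{-\Lambda}\le L\le e^\Lambda$. Below $c-\delta$ we use $w_{\tau^*}\le\tau^*$ and Young's inequality $L\lambda\tau^*\le L\log^+L+e^{\lambda\tau^*}$. Above $c+\delta$ the contribution to $-J_G(L,\tau^*)$ is nonpositive. With \eqref{eq:key}, this gives
\begin{align*}
D_G(L)&\le\lambda^{-1}\big(E_G[L\log^+L;\ \theta<c]+W\big)+e^\Lambda R-e^{-\Lambda}(\tilde B-R)\\
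&\le C\,E_G[L\log^+L;\ \theta<c]+Ce^\Lambda(1+\tilde B^{2/3})-e^{-\Lambda}\tilde B .
\end{align*}
The maximum of the last two terms over $\tilde B\ge0$ is at most $Ce^{5\Lambda}$.

\subsection*{Proof of Proposition~\ref{p:single}}
By homogeneity, assume $L(c)=1$. Start from $G_0=F$. For a positive integer $M$, define
\[
\sigma=\tau^L\wedge\tau^*\wedge\inf\{n:B_{G_n}\le M\},\qquad\Delta_{M,H}=\gamma_x^\sigma D_{G_\sigma}(L)\,\mathbf 1\{\sigma<\infty\}.
\]
By \eqref{eq:restart}, $D_F(L)=E_F\Delta_{M,H}$. By Lemma~\ref{l:late} and \eqref{eq:Blower}, $\sigma\to\infty$ on every path as $H\to\infty$. The law of $\theta$ and the observations does not depend on $H$, so we may study $\Delta_{M,H}$ one path at a time.

\paragraph{Part 1: paths with $\theta<c$.}
Write $t$ for the value of $\theta$, and put $\ell=L(t)$. On almost every such path, the success frequency tends to $t$, the martingale $E_{G_n}L$ tends to $\ell$, and $t$ is not exceptional in Lemma~\ref{l:test}. Fix such a path. By \eqref{eq:tail}, $B_{G_n}/H$ decays exponentially in $n$. Hence $\sigma=O(\log H)$ and $\gamma_x^\sigma\to1$, and Lemma~\ref{l:local} applies at the states $G_\sigma$ and $G_{\sigma-1}$.

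We claim that for all large $M$, and then all large $H$,
\begin{equation}\label{eq:window}
c(1-c)M\le B_{G_\sigma}\le M .
\end{equation}
If $\tau^L$ or $\tau^*$ stops at $\sigma$, then Parts 1 and 2 of Lemma~\ref{l:local}, with $u=1$, give
\[
B_{G_\sigma}\le(1+\ell)E_t\nu_1+e^{-1}B_{G_\sigma}+o(1+B_{G_\sigma}).
\]
This implies the upper bound once $M\ge2(1+\ell)E_t\nu_1+1$. If neither stops, the upper bound holds by the definition of $\sigma$. For the lower bound, note that $B_{G_{\sigma-1}}>M$. By Bayes' rule, $B_{G_\sigma}/B_{G_{\sigma-1}}$ is at least the mean of $\theta$ (after a success) or of $1-\theta$ (after a failure) under the law proportional to $(\theta-c)^+G_{\sigma-1}(d\theta)$. These means tend to $c$ and $1-c$ by Part 1 of Lemma~\ref{l:local}, and \eqref{eq:window} follows.

Let $L_z=1+z(L-1)$ and $\ell_z=1+z(\ell-1)$. Then $L_z$ is a regular weight for $z\in[0,1]$, and also for small negative $z$ when $L$ is bounded. Put $\psi(z)=R_{G_\sigma}(L_z)$. The function $z\mapsto R_{G_\sigma}(L_z,\tau^*)$ is affine, is at least $\psi(z)$, and equals $\psi(0)$ at $z=0$. Since $D_{G_\sigma}(L)=R_{G_\sigma}(L,\tau^*)-\psi(1)$, we obtain
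\begin{equation}\label{eq:secant}
D_{G_\sigma}(L)\ge\psi(0)-\psi(1)+\frac{\psi(z)-\psi(0)}z\qquad\text{for }z\in(0,1],
\end{equation}
and the reverse inequality for admissible $z<0$.

By \eqref{eq:window}, Part 3 of Lemma~\ref{l:local}, and Lemma~\ref{l:test}, for each fixed admissible $z$,
\[
\psi(z)=\Big[\ell_z\big(K(t)\log B_{G_\sigma}+\kappa(t)\big)-K(t)(\ell_z-1)\Big]-K(t)\Psi(\ell_z,1)+\varepsilon_{M,H}(z),
\]
where $\lim_M\limsup_H|\varepsilon_{M,H}(z)|=0$. The bracket is affine in $z$, and so cancels from the right-hand side of \eqref{eq:secant}. Up to the errors, what remains is $K(t)\Psi(\ell,1)-K(t)\Psi(\ell_z,1)/z$. Since $\Psi(\ell_z,1)=O(z^2)$, letting $z\downarrow0$ gives
\begin{equation}\label{eq:liminf}
\liminf_{M\to\infty}\liminf_{H\to\infty}\Delta_{M,H}\ge K(t)\Psi(L(t),1).
\end{equation}
When $L$ is bounded, letting $z\uparrow0$ gives
\begin{equation}\label{eq:limsup}
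\limsup_{M\to\infty}\limsup_{H\to\infty}\Delta_{M,H}\le K(t)\Psi(L(t),1).
\end{equation}
As $\Delta_{M,H}\ge0$, the first claim of the proposition follows from \eqref{eq:liminf} by applying Fatou's lemma twice.

\paragraph{Part 2: paths with $\theta>c$.}
On almost every such path, we can choose $\epsilon>0$ so that $L\ge1/2$ on $[c+\epsilon,c+2\epsilon]$, and $q>c+2\epsilon$ for all large $n$. For those $n$, we have $g\ge g(c+\epsilon)$ on this interval, while \eqref{eq:ratio} gives $g\le e^{-2n\epsilon^2}g(c+\epsilon)$ on $(0,c]$. So the immediate rewards $E_{G_n}[L(\theta)(\theta-c)]$ and $E_{G_n}[\theta-c]$ are positive beyond some $n$ that does not depend on $H$, and neither rule stops there. Also $\inf_nE_{G_n}(\theta-c)^+>0$. Since $\sigma\to\infty$, we conclude that $\sigma=\infty$ and $\Delta_{M,H}=0$ for large $H$.

\paragraph{Part 3: the upper bound.}
Under the additional hypothesis, $L$ satisfies the condition of Lemma~\ref{l:domination} for some $\delta$ and $\Lambda$. If $L$ is bounded, that lemma bounds $\Delta_{M,H}$ by a constant for $H\ge H_0$. The matching upper bound then follows from \eqref{eq:limsup}, Part 2, and the reverse Fatou lemma.

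For unbounded $L$, we may assume that $E_F[K\Psi(L,1)]<\infty$. Since $I(t,c)\le(c-t)^2/(c(1-c))$, we have $K\ge1-c$ on $(0,c)$, and so $E_F[L\log^+L;\ \theta<c]<\infty$. For $\epsilon\in(0,1)$ and $m\ge e^\Lambda$, write
\[
L=(1-\epsilon)(L\wedge m)+\epsilon L',\qquad L'=(L\wedge m)+(L-m)^+/\epsilon .
\]
Both $L\wedge m$ and $L'$ agree with $L$ on $[c-\delta,c+\delta]$, and $\Psi(L\wedge m,1)\le\Psi(L,1)$. By subadditivity, the bounded case, and Lemma~\ref{l:domination},
\[
\limsup_{H\to\infty}D_F(L)\le E_F[K\Psi(L,1)]+\epsilon C\big(e^{5\Lambda}+E_FL'+E_F[L'\log^+L';\ \theta<c]\big).
\]
As $m\to\infty$, we have $L'\to L$ with $L'\le L/\epsilon$, so dominated convergence lets us replace $L'$ by $L$. Letting $\epsilon\to0$ finishes the proof.

\subsection*{Proof of Theorem~\ref{t:limit}}
\paragraph{Part 1: finiteness of $\cC$.}
On $(0,c)$ we have $1-c\le K(t)\le1/(2(c-t))$, where the upper bound is Pinsker's inequality. Also
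\[
\rho\log^+(\rho/\rho^x)-\rho\le\Psi(\rho,\rho^x)\le\rho\log^+(\rho/\rho^x)+\rho^x .
\]
The lower bounds show that the stated condition is necessary for $\cC<\infty$. The upper bounds show that it makes the integral over $\{\theta_x<c-\delta\}$ finite. On $\{c-\delta\le\theta_x<c\}$, the inequality $\Psi(e^y,1)\le y^2e^{|y|}/2$ bounds the integrand by the integrable function $\rho^x\Lambda_x^2e^{\Lambda_x}$.

\paragraph{Part 2: the upper bound.}
We may assume $\cC<\infty$. For almost every $\theta_{-x}$, Proposition~\ref{p:single} gives the limit of the integrand in \eqref{eq:upper}. By Lemma~\ref{l:domination} and homogeneity, for $\gamma$ near $1$ this integrand is at most
\[
C\Big(\rho^xe^{5\Lambda_x}+\int_0^1\rho\,dF_x+\int_0^c\rho\log^+(\rho/\rho^x)\,dF_x\Big).
\]
This is integrable by Assumption~\ref{a:local} and Part 1. By dominated convergence, the right-hand side of \eqref{eq:upper} tends to $\cC$.

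\paragraph{Part 3: the lower bound.}
Fix $T$. There are finitely many histories $\cH_T$, and for each of them $dF_{Ty}/dF_y$ is bounded. Since $\rho\le\rho^xe^{\Lambda_x}$ when $|\theta_x-c|\le\delta$, dominated convergence shows that $\rho_{Tx}$ is a regular weight. By Lemma~\ref{l:late}, \eqref{eq:lower} holds for $\gamma$ near $1$. Proposition~\ref{p:single}, applied with $F=F_{Tx}$, then gives
\begin{equation}\label{eq:CT}
\liminf_{\gamma\to1}\big[v(\pi_T)-v(\psep)\big]\ge\cC_T:=\sum_{x=1}^kE^0\big[K(\theta_x)\,\Psi(\rho_{Tx}(\theta_x),\rho_{Tx}(c))\big].
\end{equation}
When all items are forwarded, the infinite history determines $\theta$ almost surely. By martingale convergence, $P^0$-almost surely as $T\to\infty$,
\[
\rho_{Tx}(\theta_x)=E^0[\rho\mid\theta_x,\cH_T]\to\rho,\qquad\rho_{Tx}(c)=E^0[\rho^x\mid\cH_T]\to\rho^x>0 .
\]
Fatou's lemma gives $\liminf_T\cC_T\ge\cC$. Since $v^*\ge v(\pi_T)$ for every $T$, the limit is $\cC$. The last claim of the theorem follows because $v^*-v(\psep)\le1/(1-\gamma)$ for every $\gamma$.

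\subsection*{Proof of Theorem~\ref{t:pool}}
\paragraph{Part 1: the loss tends to zero.}
Fix $T_0$, and apply Lemma~\ref{l:late} to the finitely many weights $\rho_{T_0x}$. For $\gamma$ near $1$, we have $T\ge T_0$, and $\pi_{T_0}$ is certain to forward the first $T$ items. Given $\cH_T$, it then follows in each category a stopping rule based on that category's later feedback alone. The policy $\pi_T$ uses the best such rules, so $v(\pi_T)\ge v(\pi_{T_0})$. By Theorem~\ref{t:limit} and \eqref{eq:CT},
\[
\limsup_{\gamma\to1}\big[v^*-v(\pi_T)\big]\le\cC-\cC_{T_0}.
\]
Letting $T_0\to\infty$ proves the claim.

\paragraph{Part 2: the thresholds.}
Take $F=F_{Tx}$ and the regular weight $L=\rho_{Tx}$. Let $Q_{s,f}$ be the law proportional to $t^s(1-t)^fL(t)F(dt)$, and let $\mu_{s,f}$ be its mean. Call a prior \emph{active} if its optimal stopping value is positive, so that $\pi_T$ forwards exactly when $Q_{s,f}$ is active. Multiplying an active prior by a positive, integrable, nondecreasing function $h$ keeps it active, because $(t-c)h(t)\ge h(c)(t-c)$.

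We use the following result of \citet[Theorem 3]{Yu}. In a two-armed Bernoulli bandit with a finite nonnegative discount sequence, suppose that two priors $Q'$ and $Q$ for one arm have the same mean, and that $dQ'/dQ$ is log-concave. Then the optimal value under $Q'$ is at most that under $Q$. We take the other arm to have known mean $c$, and let the horizon tend to infinity. It follows that $Q$ is active whenever $Q'$ is.

We claim that
\begin{equation}\label{eq:compare}
s'+f'\ge s+f,\quad\mu_{s',f'}\le\mu_{s,f},\quad Q_{s',f'}\text{ active}\qquad\Longrightarrow\qquad Q_{s,f}\text{ active}.
\end{equation}
If $s'\le s$, then $f'\ge f$, so $dQ_{s,f}/dQ_{s',f'}$ is nondecreasing and the claim holds. If $s'>s$, then $f'>f$, since otherwise $\mu_{s',f'}>\mu_{s,f}$. Choose $z\ge0$ so that the law $Q'$ proportional to $e^{zt}Q_{s',f'}(dt)$ has mean $\mu_{s,f}$. This is possible because the laws $Q_{s,f}$ and $Q_{s',f'}$ are nondegenerate and have the same support. Then $Q'$ is active, and $dQ'/dQ_{s,f}\propto e^{zt}t^{s'-s}(1-t)^{f'-f}$ is log-concave. Yu's result gives \eqref{eq:compare}.

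Next, for each $\epsilon>0$, only finitely many active pairs $(s,f)$ have $\mu_{s,f}\le c-\epsilon$. If not, take a sequence of them with $s+f\to\infty$ and $q\to q_\infty$. Apply \eqref{eq:ratio} with $t_1$ in an interval $[c-2\eta,c-\eta]$ on which $L$ is bounded away from zero, with $\eta$ small. If $q_\infty\ge c$, it shows that $Q_{s,f}((0,c-\epsilon/2])\to0$, which contradicts the bound on the mean. If $q_\infty<c$, it shows that $Q_{s,f}([c,1))\to0$. The value of forwarding is then at most $-\epsilon+HQ_{s,f}([c,1))$, which is eventually negative, and this contradicts activity.

Now define
\[
\hat\mu(n)=\min\Big\{c,\ \inf\{\mu_{s,f}:\ s+f\ge n,\ Q_{s,f}\text{ active}\}\Big\}.
\]
This sequence is nondecreasing and at most $c$. By the previous paragraph it tends to $c$, and the infimum is attained whenever it is below $c$. Let $s+f=n$. If $Q_{s,f}$ is active, then $\mu_{s,f}\ge\hat\mu(n)$ by definition. Conversely, if $\hat\mu(n)\le\mu_{s,f}<c$, then $Q_{s,f}$ is active by \eqref{eq:compare}. If $\mu_{s,f}\ge c$, it is active because forwarding one item, and a second after a success, has positive value.

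\subsection*{Proof of Lemma~\ref{l:late}}
If stopping is optimal, then \eqref{eq:safe} gives $(1-1/H)B_G(L)\le\sqrt{7H\log H}\,E_GL$. By \eqref{eq:Blower}, $e^{C(n+1)}\ge(H-1)/\sqrt{7H\log H}$, and the claim follows.

\subsection*{Proof of Lemma~\ref{l:test}}
For $\ell=0$, letting $u\to\infty$ shows that $r(0,b)=0$. For $\ell>0$ we have $r(\ell,b)=\ell\,r(1,b/\ell)$, so we may take $\ell=1$. Only rules with $E_t\tau<\infty$ matter, and a change of measure gives
\[
r(1,b)=\inf_\tau E_t\big[(c-t)\tau+be^{-Z_\tau}\big].
\]
This is a stopping problem with nonnegative costs for the Markov chain $be^{-Z_j}$. The function $r(1,\cdot)$ is concave and at most $b$. It equals $b$ for $b\le c-t$, and the rule $\nu_1$ shows that it is less than $b$ for large $b$. So the stopping set is an interval $[0,b^*]$ with $0<b^*<\infty$. Its entry time is $\nu_u$ with $u=\log(b/b^*)$, and iterating Bellman's equation up to this time shows that it is optimal.

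Let $O_u=Z_{\nu_u}-u$ for $u>0$. By Wald's identity,
\[
r(1,b)=K(t)\,(u+E_tO_u)+b^*E_te^{-O_u}.
\]
For a random walk with nonarithmetic steps of positive finite mean, the overshoot $O_u$ converges in distribution as $u\to\infty$ \citep[Chapter 2]{Woodroofe}. Here it is bounded, so both expectations converge. The steps are arithmetic only if $\log(t/c)/\log((1-t)/(1-c))$ is rational. This ratio is analytic and nonconstant on $(0,c)$, so it is rational for only countably many $t$.

\subsection*{Proof of Lemma~\ref{l:local}}
\paragraph{Part 1.} Fix a small $\epsilon>0$. Once $q<c$, integrating \eqref{eq:ratio} against $(t_1-c)F(dt_1)$ over $[c,c+\epsilon/2]$ gives $Hg\le C_\epsilon e^{-n\epsilon^2/2}B_G$ on $[c+\epsilon,1)$. So the mass that the measure gives to $[c+\epsilon,1)$ tends to zero, both for $L$ and for the weight $1$. For the weight $1$ the total mass is one. The claim follows from the continuity of $L$ at $c$.

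\paragraph{Part 2.} By \eqref{eq:tail}, the measure $LG$ converges weakly to a mass $\ell$ at $t$. We use the rule $\nu_u\wedge\bar\tau$ in \eqref{eq:regret}. For $\theta$ in a small neighborhood of $t$, the walk $Z_j$ has a drift bounded away from zero, so $\nu_u$ has uniformly geometric tails. Hence $E_\theta\nu_u$ is bounded and continuous there, and this neighborhood contributes at most $\ell(c-t)E_t\nu_u+o(1)$. By \eqref{eq:far}, the rest of $(0,c)$ contributes $o(1+B_G)$. For $\theta>c$, since $Z_j$ is decreasing in $S_j$, a monotone coupling gives
\[
E_\theta\gamma_x^{\nu_u\wedge\bar\tau}\le P_\theta(\nu_u<\infty)+1/H\le P_c(\nu_u<\infty)+1/H .
\]
Together with Part 1, these three bounds prove the claim.

\paragraph{Part 3.} Since $r(\ell,\cdot)$ is continuous, we may pass to a subsequence on which $B_G\to b$. Part 2 and Lemma~\ref{l:test} give $\limsup R_G(L)\le r(\ell,b)$. For the reverse bound, start from any subsequence. A diagonal argument gives a further subsequence and a stopping rule $\tau$ such that, for each $m$, the optimal rules eventually agree with $\tau$ on all histories of length at most $m$. By \eqref{eq:regret}, eventually
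\[
R_G(L)\ge\gamma_x^m\,E_G\big[L(\theta)(c-\theta)^+E_\theta(\tau\wedge m)\big]+\gamma_x^mH\,E_G\big[L(\theta)(\theta-c)^+P_\theta(\tau\le m)\big].
\]
The functions $E_\theta(\tau\wedge m)$ and $P_\theta(\tau\le m)$ are polynomials in $\theta$. By the two weak limits above, the right-hand side tends to $\ell(c-t)E_t(\tau\wedge m)+bP_c(\tau\le m)$. As $m\to\infty$, this increases to a limit that is at least $r(\ell,b)$.

\end{document}
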